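# Monte Carlo on more than one sample: how much averaging can gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MinMC method approximates a price function by kernel ridge regression on $N$ random models, with $M$ simulated payoffs averaged in each. We determine how much $M>1$ can improve on the single-sample method at the same budget $B=NM$. Under the assumptions of Detering, Hufnagel and Krühner, a single sample per model gives root mean squared error $O(B^{-1/4})$. We construct one problem satisfying these assumptions in which, along an infinite sequence of budgets and up to logarithms, no ridge parameter improves this rate, while every $2\le M\le\sqrt B$ attains the Monte Carlo rate $B^{-1/2}$. Under fixed bounds on the kernel and on the norm of the price function, and fixed upper and lower bounds on the conditional variance, the largest factor by which averaging can reduce the optimally tuned mean squared error is of order $M^{2/3}$. In this bounded setting we also find the best rate that $M\approx B^\gamma$ can achieve, given a polynomial single-sample rate. A Bachelier straddle with a heavy-tailed distribution of spots shows a strict gain in rate.

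## 1 Introduction

Let $\Gamma$ be a set of pricing models, $\mu$ a probability measure on $\Gamma$, and $h_0(\theta)=\mathbb E_\theta[X]$ the price of a payoff $X$ in the model $\theta$. The task is to compute the whole function $h_0$ from $B$ simulated payoffs. MinMC draws independent models $\Theta_1,\dots,\Theta_N$ from $\mu$, simulates $M$ independent payoffs in each, and forms their averages $X_1,\dots,X_N$. It returns

$$h_{N,M,\lambda}:=\operatorname*{argmin}_{h\in H}\ \frac1N\sum_{i=1}^N\big(h(\Theta_i)-X_i\big)^2+\lambda\|h\|^2, \tag{1}$$

where $H$ is a reproducing kernel Hilbert space (RKHS). The budget is $B=NM$.

Detering, Hufnagel and Krühner [DHK25] prove the rate $B^{-1/10}$ for $M=1$. In their experiments with neural networks, moderate values $M>1$ do better at the same budget, but their theory does not compare different $M$. We make this comparison for the exact minimizer (1).

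One might expect no gain. For a bounded kernel and large $N\lambda$, the error depends on $N$ and $M$ essentially only through $NM$; see Corollary A.2. For smaller $\lambda$ this fails. A model that is never drawn contributes no noise, so a small $N$ regularizes in a way that the ridge term cannot always imitate. We quantify this effect in three ways.

1. Under the assumptions of [DHK25], the single-sample rate improves to $B^{-1/4}$, and this exponent is optimal. Yet in one fixed problem, along a sequence of budgets, passing from $M=1$ to $M=2$ turns $B^{-1/4}$ into $B^{-1/2}$, up to logarithms (Theorem 2.3).
2. Suppose that the kernel is bounded and the conditional variance is bounded above and below. At a fixed signal-to-noise ratio, the largest possible gain in mean squared error is then of order $M^{2/3}$ (Theorem 2.5).
3. In the same setting, suppose that the single-sample mean squared error is $B^{-\alpha+o(1)}$ with $1/2<\alpha<1$. Then $M\approx B^\gamma$ can improve the exponent only if $\gamma>1-\alpha$, and we find the best attainable exponent (Theorem 2.7).

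We make no claim about networks trained for finitely many steps.

### 1.1 Literature review

Pricing by regression on single payoffs was proposed in [HS20] and given convergence rates in [DHK25]. The closest work on the choice of $M$ concerns a fixed finite-dimensional family of functions [BDM15, ALL23]. By [ALL23, Theorem 3.2], the excess error is then asymptotically $c_1/N+c_2/(NM)$ with $c_1,c_2\ge0$. Thus $M=1$ is optimal when only payoffs are charged, and any gain comes from the cost of drawing models. Our gains occur although models are free. Kernel ridge regression on averages is used for nested simulation in [WWZ24], and replication in Gaussian process designs is studied in [BHGL19]. We know of no earlier sharp comparison between the optimally tuned errors of (1) for different $M$.

For bounded kernels and bounded variance, the rate $B^{-1/4}$ is known; see [CDV07, MR22]. We include a short proof under the moment assumptions of [DHK25] as a benchmark. Appendix A compares the error with its population version, using the replacement and leave-one-out ideas of [BE02, MR22]. Related comparisons under further assumptions appear in [LZL23, MS24].

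That more data can hurt near the interpolation threshold is well known [Nak19]. Optimal tuning of the ridge removes the effect for isotropic Gaussian features [NVKM21], and asymptotically in a class of high-dimensional models [PD23]. The counterexample in [NVKM21, Section 4] has heteroscedastic noise, and its tuned risk rises from about $8.157$ to about $8.179$ between one and two observations. Theorem 2.3 gives an increase by a polynomial factor, with the largest possible exponent and with standard Gaussian noise. Our diagonal examples place the signal among many null coordinates with comparable eigenvalues, a device used in [DFKU13] to compare ridge regression with principal component regression.

Section 2 states the results and Section 3 proves them. Section 4 treats the Bachelier example. The appendix contains the operator estimates.

## 2 Main results

Let $\Gamma$ be a separable metric space and $H\subset C(\Gamma,\mathbb R)$ an RKHS with kernel $k$ and norm $\|\cdot\|$. We write $k_\theta:=k(\theta,\cdot)$, $v(\theta):=\operatorname{Var}_\theta[X]$, and $\|\cdot\|_\mu$ for the norm of $\mathcal L^2(\mu)$. The following are the assumptions of [DHK25], with $\Theta\sim\mu$.

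**Assumptions 2.1.**

- (A1) $\mathbb E[k(\Theta,\Theta)^2]<\infty$.
- (A2) $\mu$ has full support.
- (A3) $\mathbb E[X^4]<\infty$.
- (A4) $\mathbb E[X\mid\Theta]=h_0(\Theta)$ for some $h_0\in H$.

A *problem* is a choice of $\Gamma,\mu,H,X$ satisfying (A1)–(A4). It has *standard noise* if $X-h_0(\Theta)$ is standard normal and independent of $\Theta$. Put

$$R(N,M,\lambda):=\mathbb E\|h_{N,M,\lambda}-h_0\|_\mu^2,\qquad R(N,M):=\inf_{\lambda>0}R(N,M,\lambda).$$

The *gain* from averaging is $R(NM,1)/R(N,M)$. The first statement fixes the range in which the errors can lie.

**Proposition 2.2.** Every problem satisfies $R(B,1,B^{-1/2})=O(B^{-1/2})$. If $v\ge\sigma^2>0$, then for all $N,M$,

$$R(N,M)\ge\frac12\min\Big\{\|h_0\|_\mu^2,\ \frac{\sigma^2}{NM}\Big\}. \tag{2}$$

Up to logarithms, both ends of this range can occur in the same problem at the same budget.

**Theorem 2.3.** There are a problem with standard noise, a constant $C$ and infinitely many even budgets $B$ with the following properties.

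(i) With probability at least $1/8$,
$$\inf_{\lambda>0}\|h_{B,1,\lambda}-h_0\|_\mu^2\ge B^{-1/2}(\log B)^{-C}.$$

(ii) For every integer $2\le M\le\sqrt B$, with $N=\lfloor B/M\rfloor$ and $\lambda=1/(NM)$,
$$R(N,M,\lambda)\le B^{-1}(\log B)^{C}.$$

**Remark 2.4.** By Proposition 2.2 and part (i), the exponent $1/10$ in [DHK25] can be replaced by $1/4$ and by nothing larger. This remains true if $\lambda$ may depend on the data and on $h_0$.

Averaging only divides the variance part of the error by $M$, so $R(N,1)\le MR(N,M)$. Hence (i) and (ii) cannot both hold for all large budgets. It also follows that $R(B,1)/R(B/2,1)\ge B^{1/2-o(1)}$ along our sequence. Thus doubling the sample can raise the risk of optimally tuned ridge regression by the largest power that Proposition 2.2 permits.

The kernel in Theorem 2.3 is unbounded. We now add the following assumption.

- (A5) There are $\kappa,\sigma>0$ and $\rho\ge1$ such that $k(\theta,\theta)\le\kappa$ and $\sigma^2\le v(\theta)\le\rho\sigma^2$ for all $\theta$.

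**Theorem 2.5.** Let $M\ge2$ and $S\ge1$.

(i) If a problem satisfies (A5) and $\kappa\|h_0\|^2\le S\sigma^2$, then for every $N$,
$$R(NM,1)\le24\rho\,\max\{(SM)^{2/3},S\}\,R(N,M).$$

(ii) For every $N$ that is large enough in terms of $M$ and $S$, there is such a problem, with finite $\Gamma$ and standard noise ($\sigma=\rho=1$), for which
$$\frac{R(NM,1)}{R(N,M)}\ge\begin{cases}(SM)^{2/3}/99&\text{if }S\le M^2,\\ c\,S(\log S)^{-C}&\text{if }S>M^2.\end{cases}$$
Here $c,C>0$ are absolute constants.

**Remark 2.6.** The proof of (i) also gives $R(NM,1)\le4\rho R(N,M)+10\kappa\|h_0\|^2/N$. A gain above $8\rho$ therefore requires so few models that $N\le20\kappa\|h_0\|^2/R(NM,1)$.

The examples in Theorem 2.5 depend on the budget. For a fixed problem with a polynomial rate, the answer is as follows.

**Theorem 2.7.** Let $\alpha\in(1/2,1)$. For $\gamma\in(0,1)$ put $M=\lceil B^\gamma\rceil$, $N=\lfloor B/M\rfloor$ and
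$$\beta:=\max\Big\{\alpha,\ 1-\frac{(1-\gamma)(1-\alpha)}{\alpha}\Big\}.$$
If a problem satisfies (A5) and $R(B,1)=B^{-\alpha+o(1)}$ as $B\to\infty$, then $R(N,M)\ge B^{-\beta+o(1)}$. For each $\alpha$ there is such a problem with $R(N,M)=B^{-\beta+o(1)}$ for every $\gamma\in(0,1)$.

## 3 Proofs of the main results

As in [DHK25], let $Q:=\mathbb E[k_\Theta\otimes k_\Theta]$ and $Q_N:=\frac1N\sum_ik_{\Theta_i}\otimes k_{\Theta_i}$, so that $\|f\|_\mu^2=\langle Qf,f\rangle$. Put $G:=(Q_N+\lambda)^{-1}$ and $\varepsilon_i:=X_i-h_0(\Theta_i)$. The normal equation of (1) gives

$$h_{N,M,\lambda}-h_0=-\lambda Gh_0+\frac1N\sum_{i=1}^N\varepsilon_i\,Gk_{\Theta_i}. \tag{3}$$

Write $\mathbb E'$ for expectation given $\Theta_1,\dots,\Theta_N$. Under $\mathbb E'$ the $\varepsilon_i$ are independent and centered, with variances $v(\Theta_i)/M$. Hence

$$R(N,M,\lambda)=b_N(\lambda)+\frac{w_N(\lambda)}{NM}, \tag{4}$$

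where
$$b_N(\lambda):=\mathbb E\|\lambda Gh_0\|_\mu^2,\qquad w_N(\lambda):=\mathbb E\big[v(\Theta_1)\|Gk_{\Theta_1}\|_\mu^2\big].$$
We also use
$$d_N(\lambda):=\mathbb E\|Gk_{\Theta_1}\|_\mu^2=\mathbb E\operatorname{Tr}\big(QQ_N(Q_N+\lambda)^{-2}\big),$$
which is non-increasing in $\lambda$. Let $b,w,d$ be the same three quantities with $(Q+\lambda)^{-1}$ in place of $G$. Then $d(\lambda)=\operatorname{Tr}(Q^2(Q+\lambda)^{-2})$. By the spectral theorem, $b(\lambda)$ and $\lambda^2d(\lambda)$ are non-decreasing, and $b(\lambda)\le\lambda\|h_0\|^2/4$.

For an atom $\theta$ of mass $\mu_\theta$, let $n_\theta$ be the number of times it is drawn. Using $1/n\le2/(n+1)$ and $1/n\le n$ for $n\ge1$, the binomial law gives

$$\mathbb E\big[\mathbf 1_{\{n_\theta\ge1\}}/n_\theta\big]\le\min\{2/(N\mu_\theta),\ N\mu_\theta\}. \tag{5}$$

*Proof of Proposition 2.2.* Let $M=1$, $\lambda=N^{-1/2}$ and $f:=h_{N,1,\lambda}-h_0$. By (3),
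$$\Sigma:=\mathbb E'[f\otimes f]=\lambda^2Gh_0\otimes Gh_0+U\operatorname{diag}(v(\Theta_i))\,U^*,$$
where $U:\mathbb R^N\to H$ has columns $Gk_{\Theta_i}/N$. We have $\|GQ_NG\|_{\rm op}\le1/(4\lambda)$ and $UU^*=GQ_NG/N$. Therefore
$$\mathbb E\operatorname{Tr}(Q_N\Sigma)\le\frac{\lambda\|h_0\|^2}4+\frac{\mathbb E[v(\Theta)k(\Theta,\Theta)]}{4N\lambda},\qquad
\|\Sigma\|_{HS}\le\|h_0\|^2+\frac14\Big(\frac1N\sum_iv(\Theta_i)^2\Big)^{1/2}.$$
Moreover $\mathbb E[v(\Theta)^2]\le\mathbb E[X^4]$ and $\mathbb E\|Q-Q_N\|_{HS}^2\le\mathbb E[k(\Theta,\Theta)^2]/N$. By Cauchy–Schwarz, both terms of
$$R(N,1,\lambda)=\mathbb E\operatorname{Tr}(Q_N\Sigma)+\mathbb E\operatorname{Tr}((Q-Q_N)\Sigma)$$
are $O(N^{-1/2})$.

For (2) we may assume $\eta:=\|h_0\|_\mu>0$. The $\mathcal L^2(\mu)$ coefficient of $h_{N,M,\lambda}$ along $h_0/\eta$ has the form $\sum_ic_iX_i$, with $c_i$ depending only on the drawn models. Minimizing over all $c\in\mathbb R^N$ gives
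$$\mathbb E'\|h_{N,M,\lambda}-h_0\|_\mu^2\ge\Big(\sum_ic_ih_0(\Theta_i)-\eta\Big)^2+\frac{\sigma^2}M\sum_ic_i^2\ge\frac{\eta^2\sigma^2}{\sigma^2+M\sum_ih_0(\Theta_i)^2}.$$
By Jensen's inequality the expectation is at least $\eta^2\sigma^2/(\sigma^2+NM\eta^2)$, which implies (2). ∎

### 3.1 One sample against two

**Lemma 3.1.** Assume standard noise and $\|h_0\|\le1$. Let $h:=h_{N,M,1/(NM)}$ and $T:=NMQ_N$. Let $F$ be a closed $T$-invariant subspace and $g\in F$; both may depend on the drawn models. Then

$$\mathbb E'\langle h-h_0,g\rangle^2\le\sup\{\langle f,g\rangle^2:\ f\in F,\ \langle Tf,f\rangle+\|f\|^2\le1\}. \tag{6}$$

In particular, for an atom $\theta$,

$$\mathbb E'(h(\theta)-h_0(\theta))^2\le\min\{k(\theta,\theta),\ 1/(Mn_\theta)\}. \tag{7}$$

*Proof.* By (3), the left side of (6) equals
$$\langle h_0,(T+1)^{-1}g\rangle^2+\langle T(T+1)^{-2}g,g\rangle\le\langle(T+1)^{-1}g,g\rangle.$$
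The last expression equals the supremum, because $(T+1)^{-1}g\in F$. For (7), take $F=H$ and $g=k_\theta$, and use $\langle Tf,f\rangle\ge Mn_\theta f(\theta)^2$. ∎

The next lemma is the main construction. It uses a family of models, called coupons, whose kernel vectors are nearly linearly dependent, although every proper subfamily is well conditioned. With high probability, $B$ draws collect all coupons and $B/2$ draws do not. A complete collection transfers the shrinkage caused by the ridge to a rare model, where it produces a large error. We use one such family for each dyadic range of $\lambda$.

**Lemma 3.2.** There is an integer $C_0\ge1$ with the following property. Let $L$ be a sufficiently large integer, $K:=2^L$, and $B\ge K$ an integer. There is a finite set $\Gamma'$ with weights $\mu_\theta\ge1/(L^2B)$, a kernel $k$, and a function $h_0$ of squared RKHS norm $1/L$, such that

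$$\mu(\Gamma')\le\frac2L,\qquad k(\theta,\theta)\le L^{C_0}K,\qquad\sum_{\theta\in\Gamma'}\mu_\theta k(\theta,\theta)^r\le\frac{L^{C_0}K^r}B\quad(r=1,2). \tag{8}$$

Consider any problem on $\Gamma\supset\Gamma'$ that extends these data, has standard noise and $\|h_0\|\le1$, and has $k=0$ on $\Gamma'\times(\Gamma\setminus\Gamma')$. Then:

(a) With probability at least $1/8$, we have $\|h_{B,1,\lambda}-h_0\|_\mu^2\ge L^{-C_0}K/B$ for all $\lambda>0$.

(b) If $M\ge2$ and $N=\lfloor B/M\rfloor\ge L^4$, then
$$\mathbb E\int_{\Gamma'}(h_{N,M,1/(NM)}-h_0)^2\,d\mu\le L^{C_0}/B.$$

*Proof.* In this proof, $x\lesssim y$ means $x\le L^Cy$ for an absolute constant $C$.

*Step 1: construction.* The set $\Gamma'$ consists of $L$ blocks, one for each scale $s=2^jL^4$ with $0\le j<L$. Put $J:=L^6$ and $m:=8(\log L)/B$, and in block $s$ put $\delta:=L\sqrt s$.

Each block has its own Euclidean space, and different blocks are orthogonal. This space is spanned by orthonormal vectors $e,e'$ and by vectors $u_1,\dots,u_J$ orthogonal to both, with
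$$\langle u_i,u_l\rangle=\mathbf 1_{\{i=l\}}-1/J.$$
The block contains the following models.

| model $\theta$ | mass $\mu_\theta$ | vector $k_\theta$ |
|---|---|---|
| anchor $\mathsf a$ | $L^{-2}$ | $\delta B^{-1/2}e$ |
| coupons $i=1,\dots,J$ | $m$ | $\sqrt K\,u_i+\delta(e+e')$ |
| probe $\mathsf p$ | $L^{-2}/B$ | $\sqrt K\,e'$ |

These vectors span the space, so $f(\theta):=\langle f,k_\theta\rangle$ makes it an RKHS. In each block let $h_0=e/L$. We have $\delta^2\lesssim K$. The anchors have total mass $1/L$, and all other models together have mass $\lesssim1/B$. This gives (8). By orthogonality, the minimization (1) splits over the blocks.

*Step 2: proof of (a).* For a drawn model $\theta$, let $\bar\varepsilon_\theta$ be the mean of its noise terms and $Z_\theta:=\sqrt{n_\theta}\,\bar\varepsilon_\theta$. Given the draws, the $Z_\theta$ are independent standard normal variables. Consider the event that:

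- all coupons and no probes are drawn;
- $A:=n_{\mathsf a}\delta^2/B$ lies in $[s/2,2s]$ in every block;
- $|Z_\theta|\le\sqrt L$ for every drawn $\theta\in\Gamma'$;
- $Z_{\mathsf a}\le-1$ in the block $s=L^4$.

The first condition fails with probability at most $LJe^{-Bm}+1/L=2/L$. The second and third fail with probability $o(1)$ as $L\to\infty$, by Chebyshev's inequality and the Gaussian tail bound. A standard normal variable is below $-1$ with probability more than $0.15$, so the event has probability at least $1/8$. We work on this event.

Let $t:=B\lambda$. In a given block write $h_{B,1,\lambda}-h_0=xe+ye'+g$ with $g\in\operatorname{span}(u_i)$, and put
$$r_i:=n_i\big(\sqrt K\langle g,u_i\rangle+\delta(x+y)-\bar\varepsilon_i\big),\qquad\bar r:=\frac1J\sum_ir_i.$$
The normal equations are
$$Ax-\sqrt A\,Z_{\mathsf a}+J\delta\bar r+t(x+1/L)=0,\qquad J\delta\bar r+ty=0,\qquad\sqrt K\sum_ir_iu_i+tg=0.$$
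Subtracting the second from the first gives

$$(A+t)x=\sqrt A\,Z_{\mathsf a}-t/L+ty. \tag{9}$$

The third gives $\sqrt K\langle g,u_i\rangle=-K(r_i-\bar r)/t$, and hence
$$r_i=\omega_i\big(\delta(x+y)-\bar\varepsilon_i+K\bar r/t\big),\qquad\omega_i:=(1/n_i+K/t)^{-1}.$$
Summing over $i$ yields $\chi\bar r=\delta(x+y-\zeta)$, where
$$\chi:=\frac J{\sum_i\omega_i}-\frac Kt\in(0,1],\qquad\zeta:=\frac{\sum_i\omega_i\bar\varepsilon_i}{\delta\sum_i\omega_i},\qquad|\zeta|\le\frac1{\sqrt{Ls}}.$$
The range of $\chi$ follows because $J/\sum_i\omega_i$ is the harmonic mean of the numbers $1/n_i+K/t$. We substitute $\bar r=-ty/(J\delta)$ and eliminate $x$ with (9). This gives

$$y=\frac{t/L-\sqrt A\,Z_{\mathsf a}+(A+t)\zeta}{t+(A+t)\big(1+\chi t/(J\delta^2)\big)}. \tag{10}$$

If $t\le2s$, the denominator lies in $(0,10s]$ and $|(A+t)\zeta|\le4\sqrt{s/L}$. The probe contributes $L^{-2}Ky^2/B$ to the squared error, and the anchor contributes $sx^2/B$. There are three cases.

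- If $t\le L^4$, use the block $s=L^4$. The numerator of (10) is at least $\sqrt{s/2}-4\sqrt{s/L}\ge\sqrt s/2$. Thus $y\ge1/(20L^2)$.
- If $L^4\le t\le L^4K$, use a block with $s\le t\le2s$. The numerator is at least $s/L-\sqrt{2sL}-4\sqrt{s/L}\ge s/(2L)$. Thus $y\ge1/(20L)$.
- If $t>L^4K$, use the block $s=L^4K/2$, in which $A\le2s<t$. Either $|y|\ge1/(2L)$, or (9) gives $|x|\ge\big(t/(2L)-\sqrt{2sL}\big)/(2t)\ge1/(8L)$.

In each case the squared error is $\gtrsim K/B$.

*Step 3: proof of (b).* Now $N\le B/2$ and $NM\ge B/2$. Call a block *good* if $n_{\mathsf a}\ge N/(2L^2)$ and at least one of its coupons is not drawn. Multinomial counts are negatively associated [JDP83], so
$$\mathbb P(n_1\ge1,\dots,n_J\ge1)\le\prod_i\mathbb P(n_i\ge1)\le\exp\big(-J(1-m)^{B/2}\big)\le e^{-L^2/2}.$$
By the Chernoff bound, $\mathbb P(n_{\mathsf a}<N/(2L^2))\le e^{-L^2/8}$. Hence a block is bad with probability at most $1/K$. By (7) and (8), the bad blocks contribute $\lesssim1/B$ in expectation.

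Fix a good block. Its anchor contributes at most $4/B$, by (7). Let $F$ be the span of the vectors $k_\theta$ of the drawn models of the block. This space is $T$-invariant and contains $e$. It therefore contains the component of $h-h_0$ in the block, where $h$ is as in Lemma 3.1. For $\theta$ in the block we may thus apply (6) to the projection of $k_\theta$ onto $F$. Coupons and probes have total mass $\lesssim1/B$, so it suffices to prove

$$f\in F,\ \langle Tf,f\rangle\le1\quad\Longrightarrow\quad|f(\theta)|\lesssim1\ \text{ for all coupons and the probe.} \tag{11}$$

Write $f=xe+g$ with $g\perp e$. The anchor gives $1\ge Mn_{\mathsf a}\delta^2x^2/B\ge sx^2/4$, so $\delta|x|\le2L$. Let $\tilde k_\theta$ be the component of $k_\theta$ orthogonal to $e$. Then $g=\sum_\theta c_\theta\tilde k_\theta$, where the sum runs over the drawn coupons and, if it is drawn, the probe. For these models,
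$$|\langle g,\tilde k_\theta\rangle|\le|f(\theta)|+\delta|x|\le1+2L.$$
Set the remaining coefficients to zero, and let $|c|$ be the Euclidean norm of the coefficient vector. At most $J-1$ coupons occur, so
$$\Big\|\sum_ic_iu_i\Big\|^2=\sum_ic_i^2-\frac1J\Big(\sum_ic_i\Big)^2\ge\frac1J\sum_ic_i^2.$$
Together with $\delta^2\lesssim K$, this gives
$$\|g\|^2=K\Big\|\sum_ic_iu_i\Big\|^2+\Big(\sqrt K\,c_{\mathsf p}+\delta\sum_ic_i\Big)^2\gtrsim K|c|^2.$$
Consequently $\|g\|^2=\sum_\theta c_\theta\langle g,\tilde k_\theta\rangle\lesssim|c|\lesssim\|g\|/\sqrt K$, that is, $\|g\|\lesssim K^{-1/2}$. For every coupon and for the probe, drawn or not, we obtain $|f(\theta)|\le\delta|x|+\|g\|\,\|\tilde k_\theta\|\lesssim1$. This proves (11). ∎

*Proof of Theorem 2.3.* Take $L_1$ large, and define recursively
$$K_j:=2^{L_j},\qquad B_j:=L_j^{C_0+1}K_j^2,\qquad L_{j+1}:=B_j.$$
Let $\Gamma_j$ be the set of Lemma 3.2 for $(L_j,B_j)$. Let $\Gamma$ be the disjoint union of the $\Gamma_j$ and one more point, with the discrete metric. The extra point carries the remaining mass and has $k_\theta=0$. Take the orthogonal sums of the spaces and of the functions $h_0$, and use standard noise.

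Both $\|h_0\|^2$ and $\mathbb E[k(\Theta,\Theta)^2]$ are at most $\sum_j1/L_j\le1$. Also $h_0(\theta)^4\le k(\theta,\theta)^2$. Hence (A1)–(A4) hold.

Let $B=B_j$, so that $L_j\le\log B$. Part (i) follows from Lemma 3.2(a), because $K_j/B=B^{-1/2}L_j^{-(C_0+1)/2}$. In part (ii) we have $N\ge K_j$, and we split the error into three parts.

- The set $\Gamma_j$ contributes at most $L_j^{C_0}/B$, by Lemma 3.2(b).
- The sets $\Gamma_i$ with $i>j$ contribute at most $\sum_{i>j}1/K_i\le1/B$, by (7) and (8).
- Every model in a set $\Gamma_i$ with $i<j$ has mass at least $L_j^{-2}$, so there are at most $L_j^2$ such models. By (5) and (7), each contributes at most $2/(NM)+\mu_\theta k(\theta,\theta)e^{-N/L_j^2}$. Their total is at most $(4L_j^2+1)/B$.

Adding the three parts proves (ii). ∎

### 3.2 Bounded kernels

**Lemma 3.3.** Assume (A5) and put $\lambda_N:=25\kappa/N$. Then

$$R(N,M)\ge\min\Big\{\frac14R(NM,1),\ \frac25\,\frac{\sigma^2d(\lambda_N)}{NM}\Big\}. \tag{12}$$

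Moreover, for $\lambda\ge\lambda_N$,

$$R(N,M,\lambda)\le\frac25\lambda\|h_0\|^2+\frac85\,\frac{\rho\sigma^2d(\lambda)}{NM}. \tag{13}$$

*Proof.* Let $\lambda\ge\lambda_N$. By (4) and Corollary A.2, both $R(N,M,\lambda)$ and $R(NM,1,\lambda)$ lie between $2/5$ and $8/5$ times $b(\lambda)+w(\lambda)/(NM)$. This gives (13), and also $R(N,M,\lambda)\ge R(NM,1)/4$. If $\lambda<\lambda_N$, then $w_N(\lambda)\ge\sigma^2d_N(\lambda_N)\ge\frac25\sigma^2d(\lambda_N)$. ∎

**Lemma 3.4.** Consider a problem with standard noise on a countable set $\Gamma$, whose kernel is positive on the diagonal and zero elsewhere. Let $q_\theta:=\mu_\theta k(\theta,\theta)$, and let $r_\theta$ be the contribution of $\theta$ to $R(B,1,\lambda)$.

(a) If $\lambda\ge q_\theta$, then $r_\theta\ge\mu_\theta h_0(\theta)^2/4$.

(b) If $\lambda\le q_\theta$ and $B\mu_\theta\ge1$, then $r_\theta\ge1/(9B)$.

(c) For all $N,M$,
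$$R(N,M)\le\sum_\theta\mu_\theta h_0(\theta)^2(1-\mu_\theta)^N+\frac1{NM}\sum_\theta\min\{2,(N\mu_\theta)^2\}.$$

*Proof.* With $\tau:=N\mu_\theta\lambda/q_\theta$, formula (3) shows that $\theta$ contributes
$$\mu_\theta\,\mathbb E\,\frac{\tau^2h_0(\theta)^2+n_\theta/M}{(n_\theta+\tau)^2}$$
to $R(N,M,\lambda)$. Take $N=B$ and $M=1$, and put $\nu:=B\mu_\theta=\mathbb E[n_\theta]$. In (a) we have $\tau\ge\nu$, and Jensen's inequality gives the claim. In (b) we have $\tau\le\nu$. With $n'\sim\operatorname{Bin}(B-1,\mu_\theta)$, Jensen's inequality gives
$$\mathbb E\frac{n_\theta}{(n_\theta+\nu)^2}=\nu\,\mathbb E\frac1{(n'+1+\nu)^2}\ge\frac1{9\nu}.$$
For (c), bound the variance part by (5) and let $\lambda\to0$ in the bias part, using dominated convergence. ∎

*Proof of Theorem 2.5.* (i) Let $B=NM$. We claim that for all $t\in[1/M,1]$,

$$R(B,1)\le\frac{4\rho}{t^2}R(N,M)+\frac{10t\kappa\|h_0\|^2}N. \tag{14}$$

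This is clear if the minimum in (12) is its first entry. Otherwise apply (13) to $R(B,1,t\lambda_N)$, which is allowed since $t\lambda_N\ge\lambda_B$. Then use $d(t\lambda_N)\le t^{-2}d(\lambda_N)$ and (12). The case $t=1$ is Remark 2.6.

If $\|h_0\|_\mu^2\le\sigma^2/B$, letting $\lambda\to\infty$ and using (2) gives $R(B,1)\le\|h_0\|_\mu^2\le2R(N,M)$. Otherwise (2) gives $\kappa\|h_0\|^2/N\le2SM\,R(N,M)$. By (14), the gain is then at most $4\rho t^{-2}+20SMt$. Choose $t=\max\{(SM)^{-1/3},1/M\}$.

(ii) Suppose that $S\le M^2$. Put $D:=\lceil(SM)^{2/3}\rceil$ and $m:=D/(SB)$. Then $D\ge S$, so $Bm\ge1$. Let $N$ be so large that $Dm\le1/2$ and $2^N\ge D$. On $\Gamma=\{0,\dots,D\}$ take a diagonal kernel, with
$$\mu_i=m,\quad k(i,i)=1\quad(1\le i\le D),\qquad\mu_0=1-Dm,\quad k(0,0)=m/\mu_0.$$
We may take $\kappa=1$, and $q_\theta=m$ for all $\theta$. Let $h_0$ be supported at $0$ with $\|h_0\|^2=S$, so that $\mu_0h_0(0)^2=Sm=D/B$.

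Lemma 3.4(a) for $\lambda\ge m$ and Lemma 3.4(b) for $\lambda\le m$ give $R(B,1)\ge D/(9B)$. Since $Nm=D/(SM)$, Lemma 3.4(c) gives
$$R(N,M)\le\frac1B\Big(D\,2^{-N}+2+\frac{D^3}{(SM)^2}\Big)\le\frac{11}B.$$
The gain is at least $D/99$.

Now suppose that $S>M^2$. If $S$ is below an absolute constant, the preceding example with $S=1$ suffices. Otherwise let $L$ be the largest integer with $L^{C_0}2^L\le S$, and let $N\ge2^L$. Use Lemma 3.2 with $B=NM$, adding one point with $k_\theta=0$ for the remaining mass. We may take $\kappa=S$, and the gain is at least $2^LL^{-2C_0}/8\ge cS(\log S)^{-C}$. ∎

*Proof of Theorem 2.7.* Constants in this proof may depend on the problem. We have $h_0\ne0$, since otherwise $R(B,1)=0$. Fix $\alpha'\in(\alpha,1)$. For small $\lambda$ put $n:=\lfloor(\lambda\|h_0\|^2)^{-1/\alpha'}\rfloor$. Then $n\lambda\ge25\kappa$ and $R(n,1)\ge n^{-\alpha'}\ge\lambda\|h_0\|^2$. Comparison with (13) gives
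$$d(\lambda)\ge cn\lambda\ge c'\lambda^{1-1/\alpha'}.$$
Now (12) yields $R(N,M)\ge c''\min\{B^{-\alpha'},N^{1/\alpha'-1}/B\}$ for large $B$. Letting $\alpha'\downarrow\alpha$ proves the lower bound.

For the example put $\nu:=1/\alpha-1\in(0,1)$ and $\Gamma:=\mathbb Z\setminus\{0\}$. Use standard noise and a diagonal kernel, and for $j\ge1$ let
$$\mu_{\pm j}=c_0j^{-1/\nu},\qquad k(j,j)=1,\quad h_0(j)=0,\qquad k(-j,-j)=2^{-j},\quad h_0(-j)=2^{-j/2}/j,$$
where $c_0$ normalizes $\mu$. Then $\|h_0\|^2=\sum_jj^{-2}$, and (A5) holds with $\kappa=1$.

If $\lambda\ge B^{-\alpha}$, take the first $j$ with $q_{-j}\le B^{-\alpha}$. It satisfies $j=O(\log B)$ and $q_{-j}\ge cB^{-\alpha}$. Lemma 3.4(a) gives $R(B,1,\lambda)\ge q_{-j}/(4j^2)=B^{-\alpha+o(1)}$. If $\lambda<B^{-\alpha}$, apply Lemma 3.4(b) to the models $j\ge1$ with $\mu_j\ge B^{-\alpha}$. There are at least $cB^{1-\alpha}$ of them, so $R(B,1,\lambda)\ge cB^{-\alpha}/9$.

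For the upper bounds note that

$$d(\lambda)\le\sum_\theta\min\{2,(\mu_\theta/\lambda)^2\}\le C\lambda^{-\nu}\qquad(\lambda\le1). \tag{15}$$

Hence (13) with $\lambda=100B^{-\alpha}$ gives $R(B,1)=O(B^{-\alpha})$. It also gives $R(N,M)=O(B^{-\alpha})$ if $\gamma\le1-\alpha$, because then $N\ge B^\alpha/4$.

If $\gamma>1-\alpha$, use Lemma 3.4(c). Splitting its first sum at $j=N^{\nu/2}$ bounds that sum by $e^{-c_0\sqrt N}+2^{1-N^{\nu/2}}$. Its second term is $O(N^\nu/B)=O(B^{-\beta})$, by (15) with $\lambda=1/N$. ∎

## 4 Case study

Averaging can also improve the rate for a standard payoff and a standard kernel. Consider a straddle in the Bachelier model with unit terminal variance. Let $\theta\in\mathbb R$ be the spot minus the strike, and subtract the known intrinsic value:
$$X:=|\theta+Z|-|\theta|,\qquad Z\sim\mathcal N(0,1).$$
With $\varphi$ and $\Phi$ the standard normal density and distribution function, the time value is
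$$h_0(\theta)=2\varphi(\theta)-2|\theta|\Phi(-|\theta|).$$
We use the Sobolev kernel $k(x,y)=e^{-|x-y|}$ of [DHK25, Example 2.7], for which $\langle f,g\rangle=\frac12\int(fg+f'g')$. Let $\mu$ have the density $p(\theta)=\frac a2(1+|\theta|)^{-1-a}$, where $0<a<1$.

We have $h_0\in H$ and $|X|\le|Z|$. The variance $v$ is continuous and positive, and it tends to $1$ as $|\theta|\to\infty$. Hence (A1)–(A5) hold.

**Proposition 4.1.** There are $c,C>0$, depending on $a$, such that for all large $N$ and $B=N^4$,
$$R(B,1)\ge c\,B^{-\frac{3+3a}{5+3a}},\qquad R(N,N^3)\le C\,B^{-3/4}.$$

The first exponent is smaller than $3/4$ for every $a\in(0,1)$. For $a=1/3$ it equals $2/3$.

*Proof.* In the sense of distributions, $h_0''=2\varphi-2\delta_0$. Hence

$$h_0=\int k_y\,\xi(dy),\qquad\xi:=\tfrac12(h_0-h_0'')=\delta_0+(h_0/2-\varphi)\,dy, \tag{16}$$

as both sides have the same scalar product with every test function.

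*Lower bound.* Fix a smooth $\psi$ supported in $(-1/2,1/2)$ with $\psi(0)=1$. For small $\lambda$ put $\phi:=\psi(\cdot/\sqrt\lambda)$ and $u:=\lambda(Q+\lambda)^{-1}h_0$. Testing $(Q+\lambda)u=\lambda h_0$ against $\phi$ and using (16) gives
$$\int u\,\Big(p\phi+\frac\lambda2(\phi-\phi'')\Big)\,d\theta=\lambda\big(1+O(\sqrt\lambda)\big).$$
The bracket is uniformly bounded. It is supported in an interval of length $\sqrt\lambda$ on which $p$ is bounded below. By Cauchy–Schwarz, $b(\lambda)=\|u\|_\mu^2\ge c\lambda^{3/2}$.

The translates $\psi(\cdot-j)$, $1\le j\le J$, have disjoint supports, and $\|f\|_\mu^2\ge cJ^{-1-a}\|f\|^2$ on their span. By the min–max principle, $Q$ has at least $J$ eigenvalues of size at least $cJ^{-1-a}$. Thus $d(\lambda)\ge c\lambda^{-1/(1+a)}$ for small $\lambda$.

Let $\lambda_*:=B^{-2(1+a)/(5+3a)}$, so that $B\lambda_*\ge25$ for large $B$. By (4), Corollary A.2 and the monotonicity of $b$ and $d_B$,
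$$R(B,1,\lambda)\ge\begin{cases}\frac25b(\lambda_*)&\text{if }\lambda\ge\lambda_*,\\[2pt] \frac25\sigma^2d(\lambda_*)/B&\text{if }\lambda\le\lambda_*.\end{cases}$$
Both bounds are at least $cB^{-(3+3a)/(5+3a)}$.

*Upper bound.* As $\lambda\to0$, the minimizer (1) tends to the interpolant of least norm. The terms of (4) converge by dominated and monotone convergence, so it suffices to bound the error of this interpolant.

The interpolant solves $f''=f$ away from the nodes $\Theta_i$ and vanishes at infinity. Its value at any point is therefore a combination of at most two of the $X_i$, with nonnegative weights of sum at most one. The variance part of the error is at most $1/M$.

Let $P$ be the orthogonal projection onto the span of the $k_{\Theta_i}$, and put $g_y:=k_y-Pk_y$. By (16), the bias is $h_0-Ph_0=\int g_y\,\xi(dy)$. Let $I_y$ be the gap between nodes that contains $y$; it may be unbounded. On every other gap, $g_y''=g_y$ with zero boundary values, so $g_y$ vanishes outside $I_y$. If $I_y$ is bounded, then
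$$\sup g_y^2\le|I_y|\int(g_y')^2\le2|I_y|\,\|g_y\|^2=2|I_y|\,g_y(y),$$
and so $\sup|g_y|\le2|I_y|$. In all cases $\|g_y\|_\mu\le\|g_y\|\le1$. Hence $\|g_y\|_\mu^2\le4\min\{|I_y|,1\}^3$.

If $|I_y|>r$ with $r\le1$, then one of $[y-r/2,y]$ and $[y,y+r/2]$ contains no node. On these intervals $p\ge p(y)/4$, so this has probability at most $2e^{-Np(y)r/8}$. It follows that $\mathbb E\|g_y\|_\mu^2\le C(Np(y))^{-3}$. Minkowski's inequality gives
$$\big(\mathbb E\|h_0-Ph_0\|_\mu^2\big)^{1/2}\le CN^{-3/2}\int p^{-3/2}\,d|\xi|,$$
and the integral is finite because $\xi$ has Gaussian tails. Thus $R(N,M)\le1/M+CN^{-3}$. Take $M=N^3$. ∎

## Appendix A. Operator theoretic results

Throughout the appendix, $k(\theta,\theta)\le\kappa$ for all $\theta$, and $\epsilon:=\kappa/(N\lambda)\le1/25$.

**Lemma A.1.** Let $g\in H$ and $u:=(Q+\lambda)^{-1}g$. Then $\mathbb E\|Gg-u\|_\mu^2\le\epsilon\|u\|_\mu^2$.

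*Proof.* Put $f:=Gg$ and $z:=(Q-Q_N)u$. Then $f-u=Gz$ and $\mathbb E\|z\|^2\le\kappa\|u\|_\mu^2/N$. By exchangeability,
$$y^2:=\mathbb E\big[(f-u)(\Theta_1)^2\big]=\mathbb E\langle Q_NGz,Gz\rangle\le\frac{\mathbb E\|z\|^2}{4\lambda}\le\frac\epsilon4\|u\|_\mu^2.$$
Define $G'$ and $f'$ like $G$ and $f$, with $\Theta_1$ replaced by an independent copy $\Theta_0$. The resolvent identity gives
$$f'-f=\frac1NG'\big(f(\Theta_1)k_{\Theta_1}-f(\Theta_0)k_{\Theta_0}\big).$$
Hence $|f'(\Theta_1)-f(\Theta_1)|\le\epsilon(|f(\Theta_1)|+|f(\Theta_0)|)$.

The finite number $x:=(\mathbb E\|f-u\|_\mu^2)^{1/2}$ is the $\mathcal L^2(\mathbb P)$ norm of both $(f'-u)(\Theta_1)$ and $(f-u)(\Theta_0)$. The triangle inequality therefore gives $x\le y+\epsilon(2\|u\|_\mu+x+y)$. Consequently
$$x\le\frac{(1+\epsilon)/2+2\sqrt\epsilon}{1-\epsilon}\,\sqrt\epsilon\,\|u\|_\mu\le\sqrt\epsilon\,\|u\|_\mu.\qquad∎$$

**Corollary A.2.** Each of $b_N(\lambda)$, $w_N(\lambda)$, $d_N(\lambda)$ lies between $1-3\sqrt\epsilon$ and $1+3\sqrt\epsilon$ times $b(\lambda)$, $w(\lambda)$, $d(\lambda)$, respectively. In particular, these factors lie in $[2/5,8/5]$.

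*Proof.* For $b_N$, apply Lemma A.1 to $g=\lambda h_0$.

For the other two quantities put $G_1:=(\frac1N\sum_{i\ge2}k_{\Theta_i}\otimes k_{\Theta_i}+\lambda)^{-1}$. The Sherman–Morrison formula gives $Gk_{\Theta_1}=G_1k_{\Theta_1}/(1+\ell)$, where $\ell=\langle G_1k_{\Theta_1},k_{\Theta_1}\rangle/N\in[0,\epsilon]$.

Apply Lemma A.1 conditionally on $\Theta_1$, with $N-1$ models and ridge parameter $N\lambda/(N-1)$. This leaves $\epsilon$ unchanged. It shows that $\mathbb E[\|G_1k_{\Theta_1}\|_\mu^2\mid\Theta_1]^{1/2}$ lies between $1-\sqrt\epsilon$ and $1+\sqrt\epsilon$ times
$$\big\|\big((1-\tfrac1N)Q+\lambda\big)^{-1}k_{\Theta_1}\big\|_\mu.$$
For $N=1$ the two quantities are equal. Since $\|Q\|_{\rm op}\le\kappa$, the spectral theorem places the last norm between $1$ and $1+\epsilon$ times $\|(Q+\lambda)^{-1}k_{\Theta_1}\|_\mu$. For $\epsilon\le1/25$,
$$\frac{(1-\sqrt\epsilon)^2}{(1+\epsilon)^2}\ge1-3\sqrt\epsilon,\qquad(1+\sqrt\epsilon)^2(1+\epsilon)^2\le1+3\sqrt\epsilon.$$
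Integrating over $\Theta_1$, with or without the weight $v(\Theta_1)$, completes the proof. ∎

## References

[ALL23] A. Alfonsi, B. Lapeyre and J. Lelong. How many inner simulations to compute conditional expectations with least-square Monte Carlo? arXiv:2209.04153, version of May 2023.

[BDM15] M. Broadie, Y. Du and C. C. Moallemi. Risk estimation via regression. *Operations Research* 63, 2015.

[BE02] O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research* 2, 2002.

[BHGL19] M. Binois, J. Huang, R. B. Gramacy and M. Ludkovski. Replication or exploration? Sequential design for stochastic simulation experiments. *Technometrics* 61, 2019.

[CDV07] A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics* 7, 2007.

[DFKU13] P. S. Dhillon, D. P. Foster, S. M. Kakade and L. H. Ungar. A risk comparison of ordinary least squares vs ridge regression. *Journal of Machine Learning Research* 14, 2013.

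[DHK25] N. Detering, N. Hufnagel and P. Krühner. Monte Carlo on a single sample. arXiv:2509.17025, 2025.

[HS20] B. Huge and A. Savine. Differential machine learning: the shape of things to come. *Risk*, 2020.

[JDP83] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics* 11, 1983.

[LZL23] Y. Li, H. Zhang and Q. Lin. On the saturation effect of kernel ridge regression. *ICLR*, 2023. arXiv:2405.09362.

[MR22] J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

[MS24] T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.

[Nak19] P. Nakkiran. More data can hurt for linear regression: sample-wise double descent. arXiv:1912.07242, 2019.

[NVKM21] P. Nakkiran, P. Venkat, S. Kakade and T. Ma. Optimal regularization can mitigate double descent. *ICLR*, 2021. arXiv:2003.01897.

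[PD23] P. Patil and J.-H. Du. Generalized equivalences between subsampling and ridge regularization. arXiv:2305.18496, 2023.

[WWZ24] W. Wang, Y. Wang and X. Zhang. Smooth nested simulation: bridging cubic and square root convergence rates in high dimensions. *Management Science* 70, 2024.
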